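\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\K}{\mathrm{K}}
\newcommand*{\fsize}{\mathit{size}}
\newcommand*{\sym}{\mathit{sym}}
\newcommand*{\dom}{\mathrm{dom}}
\newcommand*{\ran}{\mathrm{ran}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill\hspace{0.5em}$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{From Special to General Explanations: Vocabulary-Free Size Bounds and Craig Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A special explanation is a formula that accounts for the verdict of a classifier on one model, while a general explanation defines the whole classifier. We relate the sizes of the two. Consider any two-valued logic with conjunction and disjunction whose symbols are interpreted independently and can be substituted for each other, and which has $2^{O(k\log k)}$ formulas of size at most $k$ up to renaming. We show that if every model has a special explanation of size at most $k$, then there is a general explanation of size $2^{O(k\log k)}$, however large the vocabulary is. For first-order logic and S5, this is optimal up to the constant in the exponent. For propositional logic the worst case is $2^k$ up to polynomial factors, and for the modal logic K it is $k^{k/2+o(k)}$. When only some models have special explanations of size at most $k$, a formula that is correct on those models and has size bounded in terms of $k$ always exists if and only if the logic has Craig interpolation.
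\end{abstract}

\section{Introduction}

This paper studies what short explanations of individual decisions imply about a classifier as a whole. We work in the framework of Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{JJKRV}, where explanations are formulas of an arbitrary logic and their quality is measured by size. A \emph{special explanation} of a classifier $f$ on a model $M$ is a smallest formula that gets the value $f(M)$ on $M$ and forces $f$ to have that value wherever the formula has it. A \emph{general explanation} is a smallest formula that agrees with $f$ on all models. The two notions are also known as local and global explanations.

A special explanation is never larger than a general one. We ask about the converse. Suppose that every decision of $f$ has an explanation of size at most $k$. How large can the general explanation be? The disjunction of the explanations of all accepted models defines $f$, but over a vocabulary of $n\geq k$ symbols this gives only the bound $n^{O(k)}$. Explanations are wanted precisely when $n$ is much larger than $k$, so we look for bounds in terms of $k$ alone.

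Our first result is that such a bound exists in great generality. We assume that the logic is two-valued and has conjunction and disjunction, that its symbols are interpreted independently and can be substituted for each other, and that it has finitely many formulas of each size up to renaming. We call such logics \emph{schematic}. If the number of formulas is $2^{O(k\log k)}$, as it is for the usual syntaxes, then the general explanation has size $2^{O(k\log k)}$. This covers all normal modal logics, temporal and fixed-point logics, and first-order logic (FO) over arbitrary or finite structures. The classifier may be a black box: its definability is part of the conclusion. It can also be identified exactly from $2^{O(k\log k)}$ requests for special explanations. For FO and for modal logics such as S4 and S5, both bounds are optimal up to the constant in the exponent.

For the two most basic logics we find the precise growth rate. In propositional logic (PL), the worst-case size of the general explanation is $2^k$ up to factors polynomial in $k$. A conjunction of DNF-formulas attains this bound, whereas a disjunction of special explanations may need $k^{k/2-o(k)}$ disjuncts. In the modal logic K, the worst case is $k^{k/2+o(k)}$.

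In applications, one may know only that \emph{some} decisions have short explanations, for example those on a given data set. It is then natural to ask for one formula, of size bounded in terms of $k$, that is correct on all models with an explanation of size at most $k$. We prove that a schematic logic always has such formulas if and only if it has Craig interpolation. The bounds for PL and K extend to this setting. For FO, the bound remains finite but is not dominated by any computable function. For FO over finite structures, there are data sets on which all decisions have explanations of constant size while no sentence of a prescribed size does noticeably better than guessing.

Earlier work on the two kinds of explanation has mostly concerned the cost of finding them. For PL, the decision problem for special explanations is $\Sigma_2^p$-complete \cite{JJKRV}, and so is formula minimization when size counts occurrences of symbols \cite{BuchfuhrerU11,Jaakkola26}. Bassan, Amir and Katz \cite{BassanAK24} compare the complexity of local and global explanations given as sets of features. Regarding size, special explanations in PL correspond to certificates in query complexity, a connection used for explainability in \cite{BlancLT21}. Converting certificates into a decision tree \cite{BlumI87} gives general explanations of size $2^{O(k^2)}$, as does the construction of \cite{GopalanNSTW16} for functions of low sensitivity. The classical branching argument for transversals \cite{ErdosL75} gives $k^{k/2+o(k)}$, which is the best bound for PL that we have found in the literature. Lovett, Wu and Zhang \cite{LovettWZ21} compress DNF-formulas of width $k$ to $2^{O(k)}$ terms, but the result is only an approximation under the uniform distribution. We know of no earlier vocabulary-free bounds for modal or first-order logic.

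Our proofs use several known ideas. Lemma \ref{lem:families} adapts the branching argument to arbitrary logics. Lemma \ref{lem:fragments} is the minimal fragment count of Park and Pham \cite{ParkP24}, which has a close relative in \cite{LovettWZ21}. Writing a function as a conjunction of DNF relaxations goes back to Bshouty's monotone theory \cite{Bshouty95}.

\section{Preliminaries}

Formulas of $\PL$ are built from proposition symbols and the constants $\top,\bot$ using $\neg$, $\land$ and $\lor$. Modal formulas may also use $\Box$ and $\Diamond$. The connectives $\to$ and $\leftrightarrow$ are abbreviations. The \textbf{size} of such a formula is the number of nodes in its syntax tree. For $\PL$ this is the measure of \cite{JJKRV}, with the two constants added for convenience. A formula of size at most $k$ has at most $\lfloor (k+1)/2\rfloor$ leaves. The logic $\K$ interprets modal formulas on all pointed Kripke models. By $\FO$ we mean relational first-order logic with equality. Its formulas are sentences, and their size also counts the occurrences of variables.

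An empty conjunction is $\top$ and an empty disjunction is $\bot$. We write $\psi\models\chi$ if every model satisfying $\psi$ satisfies $\chi$. Throughout, $k$ is a positive integer, and $0^0=1$.

Following \cite{JJKRV}, a two-valued \textbf{logic} consists of models, formulas, a valuation $v$ giving each model and formula a value in $\{0,1\}$, and a size function on formulas. We take sizes to be positive integers. To speak about vocabularies, we need a little more structure.

\begin{definition}\label{def:schematic}
A two-valued logic is \textbf{schematic} if the following conditions hold.
\begin{enumerate}
\item \emph{Independence.} There is a set $\Sigma$ of \textbf{symbols}, partitioned into infinite \textbf{sorts}, and a class of \textbf{frames}. Each frame provides a nonempty set of possible interpretations for each sort. A model $M$ is a frame together with an arbitrary choice of an interpretation $M(R)$ for every $R\in\Sigma$. Each formula $\psi$ has a set $\sym(\psi)$ of at most $\fsize(\psi)$ symbols, and $v(M,\psi)$ depends only on the frame and the interpretations of these symbols.
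\item \emph{Substitution.} For a sort-preserving map $h:\Sigma\to\Sigma$, let $M\circ h$ be the model on the frame of $M$ that interprets $R$ as $M(h(R))$. For each formula $\psi$ there is a formula $\psi^h$ with $\fsize(\psi^h)\leq\fsize(\psi)$, $\sym(\psi^h)=h(\sym(\psi))$ and $v(M,\psi^h)=v(M\circ h,\psi)$ for all $M$.
\item \emph{Connectives.} The logic has $\top$ and $\bot$, of size $1$ and without symbols. It is closed under classical $\land$ and $\lor$. These take the union of the symbol sets and add $1$ to the sum of the sizes.
\item \emph{Finiteness.} For each $k$ there is a finite list of $N(k)$ formulas of size at most $k$, called \textbf{patterns}, with the following property. Every formula of size at most $k$ has the same symbols and truth values as $\pi^h$ for some pattern $\pi$ and some $h$ that is injective on $\sym(\pi)$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:logics}
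In $\PL$ there is one frame, and the possible interpretations are $0$ and $1$. For modal logic, we may take any class of pointed Kripke frames and interpret symbols as sets of worlds. Using pointed general frames, with symbols interpreted as admissible sets, we obtain every normal modal logic and every superintuitionistic logic. For $\FO$, a frame is a nonempty domain and the sorts are the arities. We may restrict to finite domains, or add function symbols, fixed points or second-order quantifiers.

In all these cases, and likewise for the usual temporal logics, a formula of size at most $k$ is a string of length $O(k)$. After renaming symbols and variables, it uses an alphabet of size $O(k)$. Hence $N(k)\leq 2^{O(k\log k)}$.
\eofex
\end{example}

\section{From special to general explanations}

Fix a schematic logic $L$. A \textbf{classifier} is any function $f$ from models to $\{0,1\}$. In particular, every formula is a classifier.

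\begin{definition}
A formula $\psi$ is a \textbf{$b$-rule} of $f$ if $v(M,\psi)=b$ implies $f(M)=b$ for all $M$. The rule \textbf{explains} the models $M$ with $v(M,\psi)=b$. A model is \textbf{$k$-explained} if some rule of size at most $k$ explains it, and $f$ is \textbf{$k$-explainable} if all models are $k$-explained. We define two functions, whose values may be infinite.
\begin{itemize}
\item $G_L(k)$ is the least $s$ such that every $k$-explainable classifier is defined by a formula of size at most $s$.
\item $H_L(k)$ is the least $s$ such that for every classifier, some formula of size at most $s$ agrees with it on all $k$-explained models.
\end{itemize}
\end{definition}

A special explanation on $M$ is thus a smallest rule explaining $M$. The number $G_L(k)$ is the worst-case size of a general explanation when all special explanations have size at most $k$. Clearly $G_L(k)\leq H_L(k)$.

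\subsection{A bound for all schematic logics}

A classifier may have infinitely many rules of size at most $k$. We first replace them by boundedly many weaker conditions, obtained by existentially quantifying some of their symbols. These conditions need not be expressible in $L$.

A class of models is \textbf{supported} by $T\subseteq\Sigma$ if membership in it depends only on the frame and the interpretations of the symbols in $T$. A \textbf{placement} of a pattern $\pi$ is an injective, sort-preserving partial map $g$ from $\sym(\pi)$ to $\Sigma$. For $b\in\{0,1\}$, the \textbf{$b$-projection} $[\pi,g,b]$ is the class of models $M$ for which some model $M^*$ on the same frame satisfies
\[
v(M^*,\pi)=b\qquad\text{and}\qquad M^*(R)=M(g(R))\ \text{ for all }R\in\dom(g).
\]
This class is supported by $\ran(g)$, which we call its \textbf{support}. Extending $g$ can only shrink the class. If $g$ is the restriction of $h$ to the whole of $\sym(\pi)$, then the class consists of the models where $\pi^h$ has the value $b$.

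\begin{lemma}\label{lem:extension}
Let $E$ be a class supported by $T$, and let $g\subseteq g'$ be placements of $\pi$ such that $\ran(g')\setminus\ran(g)$ is disjoint from $T$. If $[\pi,g,b]$ intersects $E$, then so does $[\pi,g',b]$.
\end{lemma}
\begin{proof}
Take $M\in[\pi,g,b]\cap E$ with a witness $M^*$. For each $R\in\dom(g')\setminus\dom(g)$, change the interpretation of $g'(R)$ in $M$ to $M^*(R)$. The changed symbols are distinct and lie outside $\ran(g)\cup T$. Thus the new model is still in $E$, and $M^*$ witnesses that it is in $[\pi,g',b]$.
\end{proof}

\begin{lemma}\label{lem:families}
Let $f$ be a classifier. There are families $\mathcal{K}_0$ and $\mathcal{K}_1$, where $\mathcal{K}_b$ consists of at most $N(k)k^{2k}$ $b$-projections, such that
\begin{enumerate}
\item every $k$-explained model $M$ with $f(M)=b$ lies in a member of $\mathcal{K}_b$, and
\item every member of $\mathcal{K}_1$ is disjoint from every member of $\mathcal{K}_0$.
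\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{E}$ be any family of classes, each supported by at most $k$ symbols. Fix $b$ and a pattern $\pi$. Call a placement $g$ \emph{safe} if $[\pi,g,b]$ is disjoint from all members of $\mathcal{E}$.

We grow a tree of placements from the empty placement. A safe node is a leaf. At an unsafe node $g$, choose a member of $\mathcal{E}$ that intersects $[\pi,g,b]$, and a set $T_g$ of at most $k$ symbols supporting that member. The children of $g$ are the placements that extend $g$ by one new pair, with value in $T_g$. The tree has depth at most $k$ and each node has at most $k^2$ children, so there are at most $k^{2k}$ safe leaves.

Every safe placement $g'$ extends a safe leaf. Indeed, suppose $g'$ extends an unsafe node $g$. By Lemma \ref{lem:extension}, $g'$ has a new value in $T_g$, so it extends a child of $g$. Collecting the safe leaves for all patterns, we obtain at most $N(k)k^{2k}$ $b$-projections. They are disjoint from $\bigcup\mathcal{E}$, and every $b$-projection disjoint from $\bigcup\mathcal{E}$ is contained in one of them.

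The class explained by a $b$-rule of size at most $k$ is a $b$-projection. First apply the construction with $b=1$ and with $\mathcal{E}$ consisting of the classes explained by $0$-rules of size at most $k$. The resulting family $\mathcal{K}_1$ satisfies (1), and its members avoid all those classes. Then apply the construction with $b=0$ and $\mathcal{E}=\mathcal{K}_1$. The resulting family $\mathcal{K}_0$ satisfies (1) and (2).
\end{proof}

We say that a formula \textbf{separates} $A$ from $B$ if it is true on $A$ and false on $B$. Suppose that for all $A\in\mathcal{K}_1$ and $B\in\mathcal{K}_0$, a formula $\theta_{A,B}$ of size at most $s$ separates $A$ from $B$. Then
\begin{equation}\label{eq:assembly}
\bigvee_{A\in\mathcal{K}_1}\ \bigwedge_{B\in\mathcal{K}_0}\theta_{A,B}
\end{equation}
agrees with $f$ on all $k$-explained models and has size at most $N(k)^2k^{4k}(s+1)$. Disjoint projections cannot always be separated. When every model is explained, however, the classifier itself provides the separating formulas.

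Choose a \textbf{default} symbol from each sort. For $S\subseteq\Sigma$, the \textbf{collapse} $c_S:\Sigma\to\Sigma$ fixes the symbols in $S$ and sends every other symbol to the default of its sort. If $\psi$ is equivalent to $\pi^h$, then the truth values of $\psi^{c_S}$ are determined by $\pi$ and the restriction of $c_S\circ h$ to $\sym(\pi)$. Hence, for finite $S$, the formulas $\psi^{c_S}$ with $\fsize(\psi)\leq k$ fall into at most
\begin{equation}\label{eq:collapse}
N(k)(|S|+1)^k
\end{equation}
equivalence classes.

\begin{theorem}\label{thm:total}
For every schematic logic, $G_L(k)\leq N(k)^3(3k)^{5k}$. In particular, if $N(k)\leq2^{O(k\log k)}$, then $G_L(k)\leq 2^{O(k\log k)}$.
\end{theorem}
\begin{proof}
Let $f$ be $k$-explainable and take the families of Lemma \ref{lem:families}. Since every model is $k$-explained, (1) and (2) imply that $f$ has the value $b$ throughout each member of $\mathcal{K}_b$.

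Fix $A\in\mathcal{K}_1$ and $B\in\mathcal{K}_0$. Let $S$ be the union of their supports, so $|S|\leq2k$. Define
\[
\theta_{A,B}:=\bigvee\{\psi^{c_S}\mid \psi\text{ is a $1$-rule of $f$ and }\fsize(\psi)\leq k\},
\]
keeping one disjunct from each equivalence class. By \eqref{eq:collapse}, this formula has size less than $(k+1)N(k)(2k+1)^k$. It holds in $M$ if and only if some $1$-rule of size at most $k$ holds in $M\circ c_S$. As $M\circ c_S$ is $k$-explained, we get
\[
v(M,\theta_{A,B})=f(M\circ c_S).
\]
The models $M$ and $M\circ c_S$ have the same frame and agree on $S$. Thus $M\in A$ implies $M\circ c_S\in A$, and $M\in B$ implies $M\circ c_S\in B$. Therefore $\theta_{A,B}$ separates $A$ from $B$. Now \eqref{eq:assembly} defines $f$, and its size is at most $N(k)^3k^{4k}(k+1)(2k+1)^k\leq N(k)^3(3k)^{5k}$.
\end{proof}

The next example shows that independence cannot be dropped.

\begin{example}
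Restrict $\PL$ to the assignments satisfying $p_{i+1}\to p_i$ for all $i\geq1$. Let $f$ be the parity of the number of true symbols among $p_1,\dots,p_n$. Each model is explained by a literal, by some $p_i\land\neg p_{i+1}$, or by some $\neg p_i\lor p_{i+1}$. Thus $f$ is $4$-explainable. For each $i\leq n$, two permitted assignments differ only in $p_i$ and get different values. Hence a general explanation has size at least $n$.
\eofex
\end{example}

\subsection{Identifying a classifier from its explanations}

Suppose that a $k$-explainable classifier is hidden from us. In an \textbf{explanation query} we choose a model and receive its value together with some rule of size at most $k$ that explains it. We count only the queries and place no limit on computation.

We use the skew set-pair inequality of Frankl \cite{Frankl82}: if $|A_i|\leq a$, $|B_i|\leq b$ and $A_i\cap B_i=\emptyset$ for all $i\leq m$, and $A_i\cap B_j\neq\emptyset$ whenever $i<j\leq m$, then $m\leq\binom{a+b}{a}$.

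\begin{theorem}\label{thm:queries}
In a schematic logic, given $k$, any $k$-explainable classifier can be identified exactly with at most $2N(k)\binom{k^2+k}{k}$ explanation queries.
\end{theorem}
\begin{proof}
A \emph{candidate} is a $k$-explainable classifier for which each formula received with a value $b$ is a $b$-rule. The hidden classifier is always a candidate. As long as two candidates differ, we query a model on which they differ.

Fix a value $b$ and a pattern $\pi$. Let $M_1,M_2,\dots$ be the queries answered by $b$ and an instance of $\pi$, in the order they were made. Let $g_j$ be the total placement given by the $j$th of these answers. When $M_j$ was chosen, some candidate $f_j$ had $f_j(M_j)=1-b$. Take a rule of $f_j$ of size at most $k$ that explains $M_j$, and let $T_j$ be its set of symbols. Viewing maps as sets of pairs, put
\[
A_j:=g_j\qquad\text{and}\qquad B_j:=(\sym(\pi)\times T_j)\setminus g_j.
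\]
Suppose that $i<j$ and $A_i\cap B_j=\emptyset$. Then $g_i(R)\in T_j$ implies $g_i(R)=g_j(R)$. Obtain $M$ from $M_j$ by interpreting each $g_i(R)$ as $M_j(g_j(R))$. The model $M$ agrees with $M_j$ on $T_j$, so $f_j(M)=1-b$. But the $i$th answer has the value $b$ in $M$ and is a $b$-rule of $f_j$, a contradiction. Thus the set-pair inequality applies, and there are at most $\binom{k^2+k}{k}$ such queries for each pair $(b,\pi)$.
\end{proof}

Since $\binom{k^2+k}{k}\leq(e(k+1))^k$, this amounts to $2^{O(k\log k)}$ queries for the logics of Example \ref{ex:logics}.

\subsection{Partial explainability and Craig interpolation}

We now allow models without short explanations. Suppose $\psi\models\chi$. A \textbf{Craig interpolant} is a formula $\theta$ such that $\psi\models\theta\models\chi$ and $\theta$ has no symbol that occurs in exactly one of $\psi$ and $\chi$. In propositional, modal, superintuitionistic and relational first-order logics, symbols occurring in neither formula can be eliminated by replacing their atoms with $\bot$. There the definition gives the usual interpolation property and the usual interpolant sizes.

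The logic \textbf{has Craig interpolation} if every entailment has a Craig interpolant. Let $I_L(k)$ be the least $s$, possibly infinite, such that every entailment between formulas of size at most $k$ has a Craig interpolant of size at most $s$.

\begin{theorem}\label{thm:craig}
For every schematic logic,
\[
I_L(k)\ \leq\ H_L(k)\ \leq\ N(k)^2k^{4k}\,(I_L(k)+1).
\]
Consequently, $H_L(k)$ is finite for all $k$ if and only if $L$ has Craig interpolation.
\end{theorem}
\begin{proof}
For the upper bound, assume $I_L(k)$ is finite. Take $A=[\pi,g,1]\in\mathcal{K}_1$ and $B=[\pi',g',0]\in\mathcal{K}_0$ from Lemma \ref{lem:families}. Extend $g$ and $g'$ to total placements using fresh symbols, different for the two, and let $\psi$ and $\chi$ be the resulting instances of $\pi$ and $\pi'$. A model satisfying $\psi$ and falsifying $\chi$ would lie in $A\cap B$, so $\psi\models\chi$. Let $\theta_{A,B}$ be a Craig interpolant of size at most $I_L(k)$. It has none of the fresh symbols. By reinterpreting only these, we can make any model in $A$ satisfy $\psi$ and any model in $B$ falsify $\chi$. Hence $\theta_{A,B}$ separates $A$ from $B$, and \eqref{eq:assembly} gives the bound.

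For the lower bound, assume $s=H_L(k)$ is finite. Let $\psi\models\chi$, where both formulas have size at most $k$. Put $P=\sym(\psi)\setminus\sym(\chi)$ and $Q=\sym(\chi)\setminus\sym(\psi)$. Let $n=s+1$ and take pairwise disjoint fresh copies $P_1,\dots,P_n$ of $P$ and $Q_1,\dots,Q_n$ of $Q$. Let $\psi_i$ and $\chi_j$ be the formulas obtained by substituting $P_i$ for $P$ and $Q_j$ for $Q$. By substitution, $\psi_i\models\chi_j$ for all $i,j$. Thus each $\psi_i$ is a $1$-rule and each $\chi_j$ is a $0$-rule of
\begin{equation}\label{eq:copies}
\varphi:=\psi_1\lor\dots\lor\psi_n.
\end{equation}
Some $\theta$ of size at most $s$ agrees with $\varphi$ on the $k$-explained models, so $\psi_i\models\theta\models\chi_j$ for all $i,j$. Having at most $s$ symbols, $\theta$ avoids some $P_i$ and some $Q_j$. Let $h$ swap $P$ with $P_i$ and $Q$ with $Q_j$. Then $\theta^h$ is a Craig interpolant for $\psi\models\chi$ of size at most $s$.

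Finally, up to permutations of symbols, a pair of formulas of size at most $k$ is determined by two patterns and the way their symbols overlap. There are finitely many possibilities. Hence $L$ has Craig interpolation if and only if $I_L(k)$ is finite for all $k$.
\end{proof}

Without interpolation, even approximate general explanations can fail to exist within any prescribed size.

\begin{theorem}\label{thm:approximate}
Let $L$ be a schematic logic without Craig interpolation. There is a $k$ such that for all $s$ and $\varepsilon>0$, there are a formula $\varphi$ and a finite list of models with the following properties. Every model on the list is $k$-explained for $\varphi$, and every formula of size at most $s$ disagrees with $\varphi$ on at least a $1/2-\varepsilon$ fraction of the list.
\end{theorem}
\begin{proof}
Let $\psi\models\chi$ have no Craig interpolant, and let $k$ bound both sizes. Choose the defaults outside $\sym(\psi)\cup\sym(\chi)$, and let $c$ be the collapse for $\sym(\psi)\cap\sym(\chi)$. By \eqref{eq:collapse}, the formulas $\theta^c$ with $\fsize(\theta)\leq s$ have a finite set $\Theta$ of representatives. There are models $M\models\psi$ and $M'\not\models\chi$ such that every member of $\Theta$ true in $M$ is true in $M'$. Otherwise
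\[
\bigvee_{M\models\psi}\ \bigwedge\{\eta\in\Theta\mid M\models\eta\},
\]
with repeated disjuncts removed, would be a Craig interpolant.

Take $n\geq s/\varepsilon$, and define $P_i,Q_i,\psi_i,\chi_i$ and $\varphi$ as in \eqref{eq:copies}. Obtain $M_i$ from $M\circ c$ by interpreting $P_i$ as $M$ interprets $P$. Obtain $M_i'$ from $M'\circ c$ by interpreting $Q_i$ as $M'$ interprets $Q$. Then the $1$-rule $\psi_i$ explains $M_i$, and the $0$-rule $\chi_i$ explains $M_i'$. These $2n$ models form the list.

Let $\fsize(\theta)\leq s$. For at least $n-s$ indices $i$, the formula $\theta$ avoids $P_i\cup Q_i$. For such $i$ we have $v(M_i,\theta)=v(M,\theta^c)$ and $v(M_i',\theta)=v(M',\theta^c)$. By the choice of $M$ and $M'$, the formula $\theta$ cannot be both true in $M_i$ and false in $M_i'$. Thus it errs on at least $n-s$ of the $2n$ entries.
\end{proof}

Known results on interpolation now show how different the functions $G_L$ and $H_L$ can be.

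\begin{corollary}\label{cor:contrast}
Each of the following logics has $G_L(k)\leq2^{O(k\log k)}$.
\begin{enumerate}
\item For $\FO$ over all structures, $H_L$ is finite but has no computable upper bound.
\item For $\FO$ over finite structures, $H_L(k)$ is infinite for all sufficiently large $k$.
\item Among the consistent superintuitionistic logics, exactly seven have $H_L(k)$ finite for all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorems \ref{thm:total} and \ref{thm:craig}. First-order logic has Craig interpolation \cite{Craig57}, but no computable function of the sizes of two sentences bounds the size of their smallest interpolant \cite{Friedman76,Gurevich84}. Over finite structures interpolation fails \cite{Gurevich84}. For instance, ``$P$ is a perfect matching'' entails ``$Q$ is not a matching that misses exactly one element'', and an interpolant would define even cardinality using only equality. Finally, exactly seven consistent superintuitionistic logics have Craig interpolation \cite{Maksimova77}.
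\end{proof}

\section{The growth rate for PL}

To obtain sharp bounds, we replace \eqref{eq:assembly} by a conjunction of randomly weakened disjunctions. The following lemma, due in essence to Park and Pham \cite{ParkP24}, shows that weakening leaves few disjuncts that matter.

\begin{lemma}\label{lem:fragments}
Let $\mathcal{A}$ be a family of subsets of a finite set $Y$, each with at most $d$ elements. For a uniformly random $W\subseteq Y$, the expected number of inclusion-minimal members of $\{A\setminus W\mid A\in\mathcal{A}\}$ is at most $2^d$.
\end{lemma}
\begin{proof}
For each $Z\subseteq Y$ that includes a member of $\mathcal{A}$, fix such a member $A_Z$. Suppose that $T$ is minimal for $W$. Then $Z=W\cup T$ includes a member of $\mathcal{A}$, and $A_Z\setminus W\subseteq T$. Minimality gives $T=A_Z\setminus W\subseteq A_Z$. As $W=Z\setminus T$, the pair $(W,T)$ is determined by $Z$ and a subset of $A_Z$. So there are at most $2^{|Y|}2^d$ such pairs.
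\end{proof}

\begin{theorem}\label{thm:pl}
For propositional logic and $k\geq2$,
\[
\Omega\big(2^k/\sqrt{k}\big)\ \leq\ G_{\PL}(k)\ \leq\ H_{\PL}(k)\ \leq\ O\big(2^kk^2\log k\big).
\]
The upper bound is achieved by conjunctions of DNF-formulas.
\end{theorem}
\begin{proof}
Let $f$ be a classifier and put $a=\lfloor(k+1)/2\rfloor$. We may assume that both values occur on $k$-explained assignments, since otherwise a constant suffices. For each such assignment, choose a rule of size at most $k$ explaining it. The rule has at most $a$ symbols. If the value is $1$, put the set of true literals over these symbols into a family $\mathcal{A}$. If the value is $0$, put the set of false literals over these symbols into a family $\mathcal{B}$. Every $A\in\mathcal{A}$ intersects every $B\in\mathcal{B}$. Otherwise one assignment would make all literals of $A$ true and all literals of $B$ false, and $f$ would give it both values.

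We first make the families small. Starting from the empty set, whenever the current set has fewer than $a$ elements and misses some $B\in\mathcal{B}$, choose one such $B$ and branch by adding one of its elements. This yields at most $a^a$ sets of size at most $a$ that intersect all members of $\mathcal{B}$, and every member of $\mathcal{A}$ includes one of them. Replace $\mathcal{A}$ by these sets, and then treat $\mathcal{B}$ in the same way against the new $\mathcal{A}$. Members of the two families still intersect. Each $k$-explained assignment with value $1$ still makes all literals of some $A\in\mathcal{A}$ true, and each one with value $0$ makes all literals of some $B\in\mathcal{B}$ false.

Let $Y$ be the finite set of literals now in use. For $W\subseteq Y$, define
\[
\theta_W:=\bigvee\Big\{\bigwedge T\ \Big|\ T\text{ is minimal in }\{A\setminus W\mid A\in\mathcal{A}\}\Big\}.
\]
This formula is true on all $k$-explained assignments with value $1$. If $B\in\mathcal{B}$ is disjoint from $W$, then every such $T$ intersects $B$. In that case $\theta_W$ is false whenever all literals of $B$ are false.

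Choose $m=\lceil2^a\ln(4a^a)\rceil$ independent uniformly random sets $W_1,\dots,W_m$. The probability that some $B\in\mathcal{B}$ intersects all of them is at most $a^a(1-2^{-a})^m\leq1/4$. By Lemma \ref{lem:fragments} and Markov's inequality, the probability that the formulas $\theta_{W_i}$ have more than $2m2^a$ disjuncts in total is at most $1/2$. Fix a choice for which neither happens. Then $\bigwedge_i\theta_{W_i}$ agrees with $f$ on all $k$-explained assignments. Its size is at most $3a\cdot2m2^a=O(2^kk^2\log k)$.

For the lower bound we use Wegener's monotone address function \cite{Wegener85}. Let $n=\lfloor(k-1)/2\rfloor$. Take symbols $p_1,\dots,p_{2n}$ and a symbol $q_S$ for each $n$-element set $S\subseteq\{1,\dots,2n\}$. The value of $f$ is $1$ if more than $n$ of the $p_i$ are true and $0$ if fewer than $n$ are true. If the indices of the true $p_i$ form an $n$-element set $S$, the value is that of $q_S$.

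In the first two cases, a conjunction of $n+1$ true symbols or a disjunction of $n+1$ false symbols explains the assignment. In the last case, it is explained by the $1$-rule $q_S\land\bigwedge_{i\in S}p_i$ or the $0$-rule $q_S\lor\bigvee_{i\notin S}p_i$. Each of these rules can be written with size $2n+1\leq k$. As $f$ depends on every $q_S$, a general explanation has size at least $\binom{2n}{n}=\Omega(2^k/\sqrt{k})$.
\end{proof}

Simply collecting the special explanations of accepted inputs cannot achieve this bound.

\begin{example}
The formula $\bigwedge_{i\leq a}\bigvee_{j\leq a}p_{i,j}$ is $k$-explainable for $k=2a-1$. It has $a^a$ minimal satisfying assignments. A rule explaining one of them must mention its $a$ true symbols, and a rule of size at most $k$ has room for no others. Hence a disjunction of such rules that defines the formula needs $a^a=k^{k/2-o(k)}$ disjuncts.
\eofex
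\end{example}

\section{The growth rate for modal and first-order logic}

In modal logic a symbol can have many interpretations, and a short formula can say which symbols are interpreted alike. This produces many pairwise inconsistent short formulas, and hence large general explanations.

\begin{lemma}\label{lem:lower}
Let $L$ be modal logic over a class of pointed Kripke frames. Let $\gamma_1,\dots,\gamma_n$ be satisfiable, pairwise inconsistent formulas of size at most $k-3$. Suppose that every model falsifying all of them falsifies some formula of size at most $k$ that follows from each $\gamma_i$. Then $G_L(k)\geq n$, and identifying a $k$-explainable classifier takes at least $n$ explanation queries in the worst case.
\end{lemma}
\begin{proof}
Take fresh symbols $s_1,\dots,s_n$ and let $\varphi=\bigvee_i(\gamma_i\land s_i)$. A model of $\gamma_i$ is explained by the $1$-rule $\gamma_i\land s_i$ or the $0$-rule $\neg\gamma_i\lor s_i$. Any other model is explained by a common consequence of the $\gamma_i$, which is a $0$-rule. Thus $\varphi$ is $k$-explainable. It depends on every $s_i$, so every equivalent formula has size at least $n$.

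For the second claim, consider the classifiers $\bigvee_{i\in U}\gamma_i$, where $U\subseteq\{1,\dots,n\}$. Answer a query satisfying $\gamma_i$ with $\gamma_i$ or $\neg\gamma_i$. Answer any other query with a common consequence chosen independently of $U$. Each answer then depends on the membership in $U$ of at most one index, so $n$ queries are needed.
\end{proof}

\begin{theorem}\label{thm:modal}
Let $L$ be modal logic over a class of pointed Kripke frames with no finite bound on the number of successors of the point, or let $L$ be $\FO$ over all structures or over finite structures. Then $G_L(k)=2^{\Theta(k\log k)}$. The worst-case number of explanation queries needed for identification is also $2^{\Theta(k\log k)}$.
\end{theorem}
\begin{proof}
Theorems \ref{thm:total} and \ref{thm:queries} give the upper bounds. For the lower bounds, let
\[
\delta:=\bigwedge_{i<r}\big(\Box(p_i\to p_{i+1})\land\Diamond(p_{i+1}\land\neg p_i)\big),
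\qquad
\gamma_\tau:=\delta\land\bigwedge_{j\leq r}\Box(q_j\leftrightarrow p_{\tau(j)}),
\]
where $\tau$ ranges over the functions from $\{1,\dots,r\}$ to itself. The formula $\delta$ says that $p_1,\dots,p_r$ define a strictly increasing chain of sets of successors. Hence the $r^r$ formulas $\gamma_\tau$ are satisfiable and pairwise inconsistent. A model falsifying all of them falsifies $\delta$ or, for some $j$, the formula $\bigvee_{i\leq r}\Box(q_j\leftrightarrow p_i)$. These are common consequences of the $\gamma_\tau$. All the formulas have size $O(r)$, so Lemma \ref{lem:lower} applies with $r=\Omega(k)$.

For $\FO$, read $\Box$ and $\Diamond$ as $\forall x$ and $\exists x$, and read $p_i$ and $q_j$ as unary atoms in $x$. In the proof of Lemma \ref{lem:lower}, use $\exists x\,S_i(x)$ in place of $s_i$. Sizes change only by a constant factor.
\end{proof}

The theorem covers T, K4, S4 and S5, among others. For $\K$ we can also determine the constant in the exponent. We use uniform interpolation, proved for $\K$ by Ghilardi \cite{Ghilardi95} and Visser \cite{Visser96}. The construction below is standard (see \cite{Bilkova07}). We include it because we need its size bound.

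\begin{lemma}\label{lem:uniform}
Let $\psi$ be a modal formula of size at most $k$ and let $P$ be a set of symbols. There is a formula $\theta$ of size at most $4^k$, with $\sym(\theta)\subseteq\sym(\psi)\setminus P$, such that the following hold in $\K$. We have $\psi\models\theta$, and $\theta\models\chi$ whenever $\psi\models\chi$ and $\chi$ has no symbol from $P$.
\end{lemma}
\begin{proof}
We define a formula $u(\Gamma)$ for each finite multiset $\Gamma$ of formulas in negation normal form. The recursion is on the total number $n$ of nodes in $\Gamma$, where a literal counts as one node. Put $u(\emptyset)=\top$. Conjunctions and disjunctions are removed, in any fixed order, by
\[
u(\Gamma,\alpha\land\beta):=u(\Gamma,\alpha,\beta),\qquad
u(\Gamma,\alpha\lor\beta):=u(\Gamma,\alpha)\lor u(\Gamma,\beta).
\]
In the remaining case, $\Gamma$ consists of a multiset $\Lambda$ of literals and constants, formulas $\Box\alpha$ for $\alpha\in\Delta$, and formulas $\Diamond\beta$ for $\beta\in\Delta'$. If $\Lambda$ is inconsistent, put $u(\Gamma)=\bot$. Otherwise let $u(\Gamma)$ be the conjunction of the literals of $\Lambda$ over symbols outside $P$, the formula $\Box u(\Delta)$ if $\Delta$ is nonempty, and the formulas $\Diamond u(\Delta,\beta)$ for $\beta\in\Delta'$.

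By induction, $\fsize(u(\Gamma))\leq4^n$. This is immediate for the first rules. In the last case, let $\Gamma$ have $m\geq1$ members. There are at most $m$ conjuncts, and each recursive call has at most $n-m$ nodes. So the size is at most $m(4^{n-m}+2)\leq4^n$.

An immediate induction gives $\bigwedge\Gamma\models u(\Gamma)$. We claim that, conversely, every pointed model of $u(\Gamma)$ is bisimilar to a model of $\Gamma$ with respect to the symbols outside $P$. Only the last case needs an argument. Let the point be $w$. Create a new root that agrees with $w$ outside $P$ and satisfies $\Lambda$. For each successor of $w$, attach to the root a bisimilar model of $\Delta$. For each $\beta\in\Delta'$, also attach a model of $\Delta$ and $\beta$ that is bisimilar to a successor of $w$ satisfying $u(\Delta,\beta)$. These models exist by induction, and we take them disjoint. The root is bisimilar to $w$ and satisfies $\Gamma$, proving the claim.

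Let $\theta$ be the result of applying $u$ to the negation normal form of $\psi$. The claim and bisimulation invariance give $\theta\models\chi$ for every consequence $\chi$ of $\psi$ that avoids $P$.
\end{proof}

\begin{theorem}\label{thm:k}
For the modal logic $\K$,
\[
k^{k/2-o(k)}\ \leq\ G_{\K}(k)\ \leq\ H_{\K}(k)\ \leq\ k^{k/2}\,2^{O(k)}.
\]
\end{theorem}
\begin{proof}
We begin with the upper bound. As patterns, take the formulas of size at most $k$ whose symbols are named in order of first occurrence. Let $f$ be a classifier and take the families of Lemma \ref{lem:families}. We may assume that both are nonempty. Let $Y$ be the union of the supports of their members.

For a placement $g$ of a pattern $\pi$ with $\ran(g)\subseteq Y$, we define a formula $\theta_{\pi,g}$. Extend $g$ to a total placement using a set $P$ of symbols outside $Y$. Let $\psi$ be the resulting instance of $\pi$, and obtain $\theta_{\pi,g}$ from $\psi$ and $P$ by Lemma \ref{lem:uniform}. This formula has size at most $4^k$. It is true on $[\pi,g,1]$, since it follows from $\psi$ and avoids $P$.

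The formula $\theta_{\pi,g}$ is also false on every $B\in\mathcal{K}_0$ that is disjoint from $[\pi,g,1]$. To see this, complete the placement of $B$ with symbols outside $Y\cup P$, obtaining a formula $\chi$. Disjointness gives $\psi\models\chi$, so $\theta_{\pi,g}\models\chi$. Any model in $B$ can be made to falsify $\chi$ by reinterpreting the added symbols, and these do not occur in $\theta_{\pi,g}$.

For $W\subseteq Y$, let $g-W$ be $g$ without the pairs whose values lie in $W$. Let $\mathcal{G}_\pi$ be the set of placements of $\pi$ used in $\mathcal{K}_1$, and let $\mathcal{T}_\pi(W)$ consist of the inclusion-minimal members of $\{g-W\mid g\in\mathcal{G}_\pi\}$. Define
\[
\theta_W:=\bigvee_\pi\ \bigvee_{t\in\mathcal{T}_\pi(W)}\theta_{\pi,t}.
\]
This formula is true on every member of $\mathcal{K}_1$. Suppose that $W$ avoids the support of $B\in\mathcal{K}_0$. By Lemma \ref{lem:extension}, each $[\pi,g-W,1]$ with $g\in\mathcal{G}_\pi$ is then disjoint from $B$, so $\theta_W$ is false on $B$.

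Let $W$ be uniformly random and let $d=|\sym(\pi)|$. We claim that
\begin{equation}\label{eq:placements}
\mathbb{E}\,|\mathcal{T}_\pi(W)|\leq(2d)^d.
\end{equation}
This is clear for $d=0$. Otherwise choose, independently of $W$, a uniformly random map $\lambda:Y\to\sym(\pi)$. Call $g$ \emph{proper} if $\lambda(g(R))=R$ for all $R\in\dom(g)$. Each placement is proper with probability at least $d^{-d}$. A proper placement is determined by its range, and inclusion between proper placements is the same as inclusion between their ranges.

For each $W$ and $t\in\mathcal{T}_\pi(W)$, fix $g_t\in\mathcal{G}_\pi$ with $g_t-W=t$. Those $t$ for which $g_t$ is proper have distinct ranges, and these ranges are minimal in
\[
\{\ran(g)\setminus W\mid g\in\mathcal{G}_\pi\text{ is proper}\}.
\]
Applying Lemma \ref{lem:fragments} for each $\lambda$ and averaging gives $d^{-d}\,\mathbb{E}|\mathcal{T}_\pi(W)|\leq2^d$, which is \eqref{eq:placements}.

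We next sum over the patterns. Put $a=\lfloor(k+1)/2\rfloor$. Replacing all symbols of a pattern by one placeholder leaves a prefix string of length at most $k$ over eight signs, so there are at most $9^k$ results. The pattern is recovered from a partition of its at most $a$ placeholders. There are at most $a^a/d!$ such partitions with $d$ classes. As $d^d/d!\leq e^d$, the expected number of disjuncts of $\theta_W$ is at most
\[
D:=9^k\sum_{d=0}^{a}\frac{a^a(2d)^d}{d!}\ \leq\ 9^k(a+1)a^a(2e)^a\ \leq\ k^{k/2}\,2^{O(k)}.
\]
Choose $m=\lceil2^k\ln(4|\mathcal{K}_0|)\rceil=2^{O(k)}$ independent sets $W_1,\dots,W_m$. With probability at least $3/4$, the support of each $B\in\mathcal{K}_0$ is avoided by some $W_i$. With probability at least $1/2$, there are at most $2mD$ disjuncts in total. When both events occur, $\bigwedge_i\theta_{W_i}$ agrees with $f$ on all $k$-explained models and has size at most $2mD(4^k+1)\leq k^{k/2}2^{O(k)}$.

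For the lower bound, let $k$ be large and put $\ell=\lceil\log_2k\rceil$ and $r=\lfloor k/\ell^4\rfloor$. Take symbols $p_{i,x}$ for $i\leq\ell$ and $x\leq r$. Let $\alpha$ say that at most one of them is true. We can write $\alpha$ with size $O(\ell r\log(\ell r))$: number the symbols in binary and, for each bit position, forbid that a symbol with bit $0$ and a symbol with bit $1$ are both true, using one disjunction for each side. Define
\[
\delta:=\Box\Box\alpha\land\bigwedge_{i\leq\ell}\Diamond\Box\bigvee_{x\leq r}p_{i,x}.
\]
Its size is $o(k)$. Put $n=\lfloor(k-3-\fsize(\delta))/(2\ell+9)\rfloor$. For each function $\tau$ from $\{1,\dots,n\}\times\{1,\dots,\ell\}$ to $\{1,\dots,r\}$, let
\[
\gamma_\tau:=\delta\land\bigwedge_{j\leq n}\Big(\Box\Diamond q_j\land\Box\Box\Big(\neg q_j\lor\bigvee_{i\leq\ell}p_{i,\tau(j,i)}\Big)\Big).
\]
This formula has size $\fsize(\delta)+n(2\ell+9)\leq k-3$. We check the other hypotheses of Lemma \ref{lem:lower}.

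To satisfy $\gamma_\tau$, give the root successors $w_1,\dots,w_\ell$, and give each $w_i$ successors $w_{i,1},\dots,w_{i,r}$. Make $p_{i,x}$ true only at $w_{i,x}$, and make $q_j$ true exactly at the worlds $w_{i,\tau(j,i)}$.

Suppose that $\gamma_\tau$ and $\gamma_{\tau'}$ hold in the same model, and fix $i$ and $j$. By $\delta$ and $\Box\Diamond q_j$, some world two steps from the point satisfies $q_j$ and some $p_{i,x}$. By $\alpha$, it satisfies no other $p$-symbol. Hence $\tau(j,i)=x=\tau'(j,i)$. So the formulas are pairwise inconsistent.

Finally, every $\gamma_\tau$ implies $\delta$ and, for all $i$, $j$ and $x\neq y$, the formulas
\[
\Box\Diamond q_j,\qquad
\Box\Box\Big(\neg q_j\lor\bigvee_{i',x'}p_{i',x'}\Big),\qquad
\neg\Diamond\Diamond(q_j\land p_{i,x})\lor\neg\Diamond\Diamond(q_j\land p_{i,y}).
\]
Each of these has size $o(k)$. A model satisfying all of them satisfies some $\gamma_\tau$: let $\tau(j,i)$ be the unique $x$ for which $\Diamond\Diamond(q_j\land p_{i,x})$ holds, or $1$ if there is none. Lemma \ref{lem:lower} now gives $G_{\K}(k)\geq r^{n\ell}$. Since $r=k^{1-o(1)}$ and $n\ell=k/2-o(k)$, this is $k^{k/2-o(k)}$.
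\end{proof}

\section{Conclusion}

In every schematic logic, a bound on all special explanations of a classifier gives a bound on its general explanation that does not depend on the vocabulary. The worst case is $2^k$ up to polynomial factors for $\PL$, $k^{k/2+o(k)}$ for $\K$, and $2^{\Theta(k\log k)}$ for S5 and $\FO$. The assumption that \emph{every} decision is explained can be removed, at the price of being correct only on the explained decisions, exactly when the logic has Craig interpolation.

Our results concern size and the number of queries, and we have not studied the running time of the constructions. It also remains open whether the cubic dependence on $N(k)$ in Theorem \ref{thm:total} can be made linear. In the proof of Theorem \ref{thm:k}, uniform interpolation is what allows each pattern to be counted only once.

\end{document}
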